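# A short proof of equilibrium selection in the stag hunt under generalized reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two selection results of Lahkar (2017) for the generalized reinforcement (GR) dynamic. The setting is one population with a common mixed strategy and aspiration level zero, playing a stag hunt in which the hare payoff does not depend on the opponent. Let $v$ be the sum of the two payoffs to stag. If the hare payoff is negative and $v\ge 0$, stag is globally asymptotically stable. If the hare payoff is positive and at least $v$, hare is asymptotically stable and attracts every state except pure stag. Each result follows from one inequality. A separate argument gives necessary and sufficient conditions.

*JEL classification:* C72, C73

*Keywords:* Negative reinforcement; Global stability; Stag hunt

## 1. Introduction

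This note gives a short proof of the equilibrium selection theorem of Lahkar (2017). The theorem concerns the GR dynamic of Lahkar and Seymour (2014), a differential equation for the common mixed strategy of a large population. Payoffs are measured from a fixed aspiration level. A positive payoff makes the action just played more likely, as in Cross (1973) and Börgers and Sarin (1997), and a negative payoff makes it less likely.

The game is a stag hunt in which hare pays the same against both actions. Proposition 3.1 selects stag from every initial state when hare falls short of aspiration and the gain from a successful stag hunt covers the loss from a failed one. Proposition 3.2 selects hare from every state other than pure stag when hare exceeds aspiration and that loss is at least the gap between the two equilibrium payoffs. Both results are Lahkar's, and we keep his numbering. We also allow equality in the two comparisons.

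The proof rests on one observation. Let $x$ be the probability of stag and $y=1-x$. A successful hunt has probability $x^2$ and moves $x$ in proportion to $y$. A failed hunt has probability $xy$ and moves $x$ in proportion to $x$. The two events therefore have the same weight $x^2y$, and only the sum of their payoffs matters. Replacing that sum by its bound gives one inequality for each proposition. The inequality proves stability and convergence together, at the boundary as well as in the interior. We do not need to solve for interior rest points, linearize, or list the sign patterns of the payoff matrix.

The copy of Lahkar (2017) available to us ends partway through its Section 2. We take the two statements from its introduction, and we define the dynamic as the mean motion of its learning rule. We have therefore not compared our argument line by line with the printed proofs, and we claim no priority for the formula for the dynamic. So that nothing depends on the exact wording of the original hypotheses, Corollary 3.4 gives necessary and sufficient conditions for both conclusions.

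Section 2 sets out the model, Section 3 contains the proofs, and Section 4 discusses related work.

## 2. The model

Agents are randomly paired to play a symmetric game with actions 1 (stag) and 2 (hare). Action $i$ earns $u_{ij}\in[-1,1]$ against action $j$. The game is a stag hunt if

$$u_{11}>u_2>u_{12},\qquad\text{where } u_2:=u_{21}=u_{22}. \tag{1}$$

Write $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. Suppose an agent plays an action to which she gives probability $p$, and earns $u$. The GR rule changes $p$ by

$$\tau\,[\,u^+(1-p)+u^-p\,],$$

where $\tau$ is the length of a match. The probability of the other action changes by the opposite amount.

Let all agents play stag with probability $x$ and hare with probability $y=1-x$. The *GR dynamic* sets $\dot x$ equal to the expected change in $x$ per unit of time:

$$\dot x=x^2(u_{11}^+y+u_{11}^-x)+xy(u_{12}^+y+u_{12}^-x)-xy(u_{21}^+x+u_{21}^-y)-y^2(u_{22}^+x+u_{22}^-y). \tag{2}$$

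The right side is a polynomial in $x$. It equals $-u_{22}^-\ge0$ at $x=0$ and $u_{11}^-\le 0$ at $x=1$. Hence every initial state in $[0,1]$ has a unique solution, which stays in $[0,1]$ for all $t\ge0$.

A rest point is *stable* if solutions that start sufficiently near it remain as near as we wish. It is *asymptotically stable* if it also attracts all nearby states, and *globally asymptotically stable* if it is stable and attracts all of $[0,1]$.

## 3. Equilibrium selection

Put $v=u_{11}+u_{12}$. In a stag hunt with $u_{11}>0>u_{12}$, the first two terms of (2) are $u_{11}x^2y$ and $u_{12}x^2y$. The last two have the same bracket, with total weight $xy+y^2=y$. Thus

$$\dot x=v\,x^2y-y\,(u_2^+x+u_2^-y). \tag{3}$$

**Proposition 3.1.** *In the stag hunt (1), suppose $u_2<0$ and $u_{11}\ge -u_{12}$. Then the stag equilibrium $x=1$ is globally asymptotically stable under (2).*

**Proof.** We have $u_{12}<u_2<0$ and $u_{11}\ge-u_{12}>0$, so (3) applies. Since $v\ge0$,

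$$\dot y=-v\,x^2y-|u_2|\,y^2\ \le\ -|u_2|\,y^2 .$$

Hence $y$ never increases, which gives stability. Its limit $\ell$ is zero, since otherwise $\dot y\le-|u_2|\ell^2<0$ for all time and $y$ would become negative. ∎

**Proposition 3.2.** *In the stag hunt (1), suppose $u_2>0$ and $-u_{12}\ge u_{11}-u_2$. Then the hare equilibrium $x=0$ is asymptotically stable under (2) and attracts every state in $[0,1)$.*

**Proof.** We have $u_{11}>u_2>0$ and $u_{12}\le u_2-u_{11}<0$, so (3) applies. Since $v\le u_2$,

$$\dot x=xy\,(vx-u_2)\ \le\ -u_2\,xy^2 .$$

Hence $x$ never increases, which gives stability. It follows that $y\ge y(0)$, so $x(t)\le x(0)\,e^{-u_2y(0)^2t}$. This tends to zero whenever $x(0)<1$. ∎

The state $x=1$ must be excluded from Proposition 3.2, because (3) makes it a rest point.

This completes the proof of the selection theorem. The rest of the section is not needed for it, and shows how sharp the hypotheses are. It takes no extra work to drop (1) at this point. For an arbitrary symmetric two-action game, define

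$$s_1=u_{11}+u_{12}^--u_{21}^+,\qquad s_2=u_{22}+u_{21}^--u_{12}^+ .$$

**Proposition 3.3.** *Consider (2) in any symmetric two-action game, and let $0<x<1$.*

*(a) If $s_1s_2\le0$, then $\dot x$ has the sign of $s_1-s_2$. In particular, $\dot x=0$ if $s_1=s_2=0$.*

*(b) If $s_1s_2>0$, there is exactly one interior rest point $x^*$, and $\dot x$ has the sign of $s_1(x-x^*)$. Thus $x^*$ attracts $(0,1)$ when $s_1,s_2<0$, and it repels when $s_1,s_2>0$.*

**Proof.** Let $a_i=s_i-u_{ii}^-$ and $r=x/y$. Collecting terms in (2) gives

$$\dot x=xy^2\,[P(r)-Q(r)],\qquad P(r)=u_{11}^-r^2+a_1r,\qquad Q(r)=a_2+u_{22}^-/r .$$

If $u_{ii}^-\neq0$, then $a_i=u_{ij}^--u_{ji}^+\le 0$, where $j\ne i$. So $u_{ii}^-$ and $a_i$ never have opposite signs. Their sum is $s_i$, so $P$ has the sign of $s_1$ and $Q$ has the sign of $s_2$ for every $r>0$. This proves (a).

In case (b), $P-Q=\operatorname{sgn}(s_1)\,(|P|-|Q|)$. As $r$ runs over $(0,\infty)$, the function $|P|=|u_{11}^-|r^2+|a_1|r$ increases strictly from $0$ to $\infty$. The function $|Q|=|a_2|+|u_{22}^-|/r$ is positive and nonincreasing. Hence $|P|-|Q|$ vanishes exactly once, passing from negative to positive. Since $r$ increases with $x$, this proves (b). ∎

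**Corollary 3.4.** *Consider (2) in the stag hunt (1).*

*(i) Stag is globally asymptotically stable if and only if $u_2<0$ and $v\ge0$.*

*(ii) Hare is asymptotically stable and attracts $[0,1)$ if and only if $u_2\ge0$ and $v\le u_2$, with at least one of these inequalities strict.*

**Proof.** The index $s_2$ has the sign of $u_2$: it equals $2u_2$ if $u_2\le0$, and $u_2-u_{12}^+>0$ if $u_2>0$.

(i) Sufficiency is Proposition 3.1. If $u_2\ge0$, then $x=0$ is a rest point. If $u_2<0$ and $v<0$, then $s_1=v<0$ and $s_2<0$, so there is an interior rest point. In either case stag does not attract every state.

(ii) If $\dot x\geq 0$ at some interior state, the solution from that state never falls below it. If instead $\dot x<0$ throughout $(0,1)$, then $0$ is a rest point, by continuity and because $\dot x\ge0$ there, and every solution from $(0,1)$ decreases to it. So the stated property is equivalent to $\dot x<0$ on $(0,1)$.

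By Proposition 3.3, this holds exactly when $s_1\le0\le s_2$ and the two indices are not both zero. The condition $s_2\ge 0$ means $u_2\ge0$. In that case $s_1=u_{11}+u_{12}^--u_2$ has the sign of $v-u_2$, since the two are equal if $u_{12}<0$ and are both positive otherwise. ∎

Proposition 3.1 is therefore exact. Proposition 3.2 omits only the borderline games with $u_2=0$ and $v<0$, which the corollary covers.

## 4. Conclusion

When all payoffs are nonnegative, (2) is the replicator dynamic, which Börgers and Sarin (1997) obtained as a limit of Cross learning. In a stag hunt, that dynamic makes both pure equilibria locally stable. Equation (3) shows why negative reinforcement changes the outcome. When $u_{11}>0>u_{12}$, the relative weight of success and failure in hunting stag no longer depends on the state, so a condition on their sum can fix the direction of motion everywhere.

The closest earlier work is Lahkar (2017), to which the two selection results and their thresholds are due. He also remarks that other two-action games can be treated by going through the signs of the payoffs. Proposition 3.3 treats all the symmetric ones at once. Its form mirrors the textbook classification of the two-action replicator dynamic by two payoff differences (Weibull, 1995). Its proof is the one-sign-change case of Descartes' rule of signs, applied to the odds $x/y$. Peña et al. (2014) use the same kind of sign counting for replicator dynamics in multiplayer games.

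Macy and Flache (2002) and Izquierdo et al. (2007) study the related Bush–Mosteller process for two players, and the latter show that its transient and long-run behavior can differ substantially. Lahkar and Seymour (2013) study Cross learning in populations whose members hold different mixed strategies. Our results concern only the deterministic equation (2) for a common mixed strategy, and make no claim about those models.

## References

Börgers, T., Sarin, R., 1997. Learning through reinforcement and replicator dynamics. *J. Econ. Theory* 77, 1–14.

Cross, J.G., 1973. A stochastic learning model of economic behavior. *Q. J. Econ.* 87, 239–266.

Izquierdo, L.R., Izquierdo, S.S., Gotts, N.M., Polhill, J.G., 2007. Transient and asymptotic dynamics of reinforcement learning in games. *Games Econ. Behav.* 61, 259–276.

Lahkar, R., 2017. Equilibrium selection in the stag hunt game under generalized reinforcement learning. *J. Econ. Behav. Organ.* 138, 63–68.

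Lahkar, R., Seymour, R.M., 2013. Reinforcement learning in population games. *Games Econ. Behav.* 80, 10–38.

Lahkar, R., Seymour, R.M., 2014. The dynamics of generalized reinforcement learning. *J. Econ. Theory* 151, 584–595.

Macy, M.W., Flache, A., 2002. Learning dynamics in social dilemmas. *Proc. Natl. Acad. Sci. USA* 99, 7229–7236.

Peña, J., Lehmann, L., Nöldeke, G., 2014. Gains from switching and evolutionary stability in multi-player matrix games. *J. Theor. Biol.* 346, 23–33.

Weibull, J.W., 1995. *Evolutionary Game Theory*. MIT Press, Cambridge, MA.
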